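# The price of dynamic partitioning for Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized variable length Markov chains (QVLMC) approximate every stationary process in the weak sense. We ask how well they can do with $N$ cells, if the cells are arbitrary Borel sets and the context tree may have any finite size.

We answer this as $N\to\infty$ for every real-valued, stationary, purely nondeterministic Gaussian series other than white noise. The smallest Kullback–Leibler loss and the smallest excess prediction error are asymptotically those caused by adding white noise of variance $\sqrt3\pi/(2N^2)$ to the standardized series. No mixing rate and no smoothness of the spectral density $f$ are required.

The losses are of order $N^{-2}$ exactly when $1/f$ is integrable. For differenced white noise they are of order $N^{-1}$. Intervals of equal probability always lose at least a multiple of $(N\log N)^{-1}$.

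**Key words and phrases.** High resolution quantization, interpolation, Kullback–Leibler information, nonlinear prediction, spectral zeros, variable length Markov chain.

## 1 Introduction

Dynamic adaptive partitioning (Bühlmann, 1999) replaces each observation by the label of one of $N$ cells and models the labels with a variable length Markov chain. Bühlmann proves that the resulting QVLMC's are weakly dense among stationary processes. He recommends intervals of equal probability as cells, and he discusses a larger class, the quantized state chains (QSVLMC). Density says nothing about the accuracy available with a given $N$. This leaves three questions.

1. What does the best QVLMC with $N$ cells lose?
2. Which cells should be used?
3. How much better is the best QSVLMC?

We answer them for Gaussian series as $N\to\infty$, the series being fixed.

Treating the error of a fine quantizer as white noise goes back to Bennett (1948); for its second order justification with uniform quantizers, cf. Marco & Neuhoff (2005). Second order properties describe linear procedures, whereas a context tree can exploit any nonlinear feature of the labels. Moreover, the cells need not be intervals. A label can be reused in distant regions, with the past resolving the ambiguity, as in the modulo converters of Ordentlich et al. (2018). Our main task is to show that neither device helps to first order.

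The closest rigorous result is due to Villard & Bianchi (2011). They find the $N^{-2}$ term in the loss of Kullback–Leibler rate under quantization. They assume a bounded state space, smoothness and forgetting conditions, and quantizers with a limiting point density and cell diameters $O(1/N)$. Applied formally to a Gaussian series, their formula predicts the first constant in our Corollary 3.1. It gives an infinite constant if $1/f$ is not integrable.

For uniformly quantized Gaussian series, Geiger & Koch (2019) find the leading logarithmic term of the entropy rate. Magland (2026) proposes a white noise formula for this rate and supports it numerically. We determine the vanishing loss itself up to a factor $1+o(1)$, allowing spectral zeros and long memory, and our lower bound covers all quantizers.

Section 2 defines the losses. Section 3 contains the main theorem and the two bounds behind it. Examples follow in section 4 and conclusions in section 5. The proofs are collected in the Appendix.

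## 2 The QVLMC model and its losses

We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$ and $Y_{<t}$ for $(Y_s)_{s<t}$. Entropy, differential entropy and mutual information are denoted by $H$, $h$ and $I$, with natural logarithms. Our only standing assumption is the following.

**(A)** $(Y_t)_{t\in\mathbb Z}$ is real-valued, stationary and Gaussian, with mean 0 and variance 1. It has a spectral density $f$, normalized by $\int f=1$, which is not a.e. constant and satisfies $\int\log f>-\infty$.

The one-step prediction variance is then $\sigma^2=\exp\int\log f\in(0,1)$. Put $J=\int 1/f$. By Jensen's inequality $\sigma^{-2}<J\le\infty$, and by Kolmogorov's interpolation formula $\operatorname{Var}(Y_0\mid Y_t,\,t\ne0)=1/J$.

### 2.1 Models

A quantizer is a Borel map $q:\mathbb R\to\{0,\dots,N-1\}$, with cells $I_x=q^{-1}(x)$. Let
$$X_t=q(Y_t),\qquad \bar Y_t=E[Y_t\mid X_t],\qquad \varepsilon_t=\varepsilon(Y_t)=Y_t-\bar Y_t,\qquad D(q)=E\varepsilon_0^2 .$$
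A context function $c(\cdot)$ returns a recent portion of the past labels, of variable but bounded length.

In a QVLMC with quantizer $q$, the density of $Y_0$ given the past has the form
$$g_{q(y)}(y)\,P_c\big(q(y)\mid c(X_{<0})\big),$$
where $g_x$ is a density on $I_x$ and $P_c$ is a transition probability. In a QSVLMC it is an arbitrary density $g(y\mid c(X_{<0}))$. A QVLMC thus makes $Y_0$ independent of the past given $X_0$; this is Bühlmann's assumption (B).

### 2.2 Losses

**Definition 2.1** The Kullback–Leibler loss of a model $Q$ is
$$E\log\{p(Y_0\mid Y_{<0})/p_Q(Y_0\mid Y_{<0})\},$$
where $p$ and $E$ refer to the true series. Its infimum over all QVLMC's with quantizer $q$ is $K(q)$, and its infimum over all QSVLMC's with quantizer $q$ is $K_s(q)$.

The excess error of a predictor $\hat Y_0$ is $\sigma^{-2}E(Y_0-\hat Y_0)^2-1$. Its infimum over the conditional means of all QVLMC's with quantizer $q$ is $R(q)$. Its infimum over all measurable functions of $X_{<0}$ is $R_s(q)$.

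**Proposition 2.1** *Under (A),*
$$K(q)=I(Y_0;Y_{<0})-I(X_0;X_{<0}),\qquad K_s(q)=I(Y_0;Y_{<0})-I(Y_0;X_{<0}),\tag{2.1}$$
$$2K_s(q)\le R_s(q)\le R(q)\le R_s(q)+\sigma^{-2}E\big(E[\varepsilon_0\mid Y_{<0}]^2\big).\tag{2.2}$$
*If (2.1) is taken as the definition for an arbitrary Borel map $q:\mathbb R\to\mathbb R$, then for every such map*
$$0\le K(q)-K_s(q)\le\tfrac12(\sigma^{-2}-1)D(q),\tag{2.3}$$
$$K(q)=I(Y_0;X_{<0},Y_{>0}\mid X_0).\tag{2.4}$$

By (2.1), refining $q$ can only decrease $K$ and $K_s$. Formula (2.4) says that the loss is what the *quantized past and the exact future* reveal about the position of $Y_0$ in its cell. A single good interpolator therefore gives a lower bound on the loss of all context trees. Splitting the other observations into an exact and a noisy side is an idea familiar from decision feedback equalization, cf. Cioffi et al. (1995).

## 3 Optimal quantization

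### 3.1 The main result

For $d\ge0$ define
$$L(d)=\int\log(1+d/f),\qquad \Lambda(d)=\tfrac12\{L(d)-\log(1+d)\},\qquad \Lambda_s(d)=\tfrac12\{L(d)-d/\sigma^2\}.$$
Suppose that $X_t$ in (2.1) is replaced by $Y_t$ plus independent Gaussian white noise of variance $d$. The two expressions then become $\Lambda(d)$ and $\frac12\log(e^{L(d)}-d/\sigma^2)$, and the latter is equivalent to $\Lambda_s(d)$ as $d\to0$.

The minimum of $D(q)$ over quantizers with $N$ cells is attained by an interval quantizer, the Lloyd–Max quantizer. It is asymptotic to
$$d_N=\frac1{12N^2}\Big(\int_{\mathbb R}\varphi(y)^{1/3}dy\Big)^3=\frac{\sqrt3\,\pi}{2N^2},$$
where $\varphi$ is the standard normal density (Panter & Dite, 1951; Graf & Luschgy, 2000, Th. 6.2).

**Theorem 3.1** *Assume (A), and let $q$ range over all Borel quantizers with at most $N$ cells. As $N\to\infty$,*
$$\inf_qK(q)\sim\Lambda(d_N),\qquad \inf_qK_s(q)\sim\Lambda_s(d_N),\qquad \inf_qR(q)\sim\inf_qR_s(q)\sim2\Lambda_s(d_N).$$
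*For every $\eta>0$, one sequence of interval quantizers, not depending on $f$, asymptotically attains all four values within a factor $1+\eta$. If $f$ is bounded, the Lloyd–Max quantizers attain them within a factor $1+o(1)$.*

Since $L(d)/d\uparrow J$ as $d\downarrow0$, we obtain the following.

**Corollary 3.1** *Under (A), with limits in $(0,\infty]$,*
$$N^2\inf_qK(q)\to\frac{\sqrt3\pi}4(J-1),\qquad N^2\inf_qK_s(q)\to\frac{\sqrt3\pi}4(J-\sigma^{-2}).$$
*Each of the four optimal losses is $O(N^{-2})$ if and only if $J<\infty$.*

The rate $N^{-2}$ for *prediction* is thus available exactly when *interpolation* has a positive error. If $J<\infty$, assumption (B) multiplies the optimal Kullback–Leibler loss by $(J-1)/(J-\sigma^{-2})$ in the limit. If $J=\infty$, it costs nothing to first order. For prediction it costs nothing to first order in either case.

### 3.2 An upper and a lower bound

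Let $H_m$ be the orthonormal Hermite polynomials, and expand $\varepsilon=\sum_{m\ge1}\alpha_mH_m$.

**Proposition 3.1** *Assume (A), and consider a sequence of quantizers with $D=D(q)\to0$. Suppose that $f$ is bounded, or that*
$$\sup_{m\ge1}|\alpha_m|/\sqrt m=O(D).\tag{3.1}$$
*Then*
$$K(q)\le(1+o(1))\Lambda(D),\qquad 2K_s(q)\le R_s(q)\le R(q)\le(2+o(1))\Lambda_s(D).$$
*A linear filter of $(\bar Y_t)_{t<0}$ achieves the last bound on the excess error.*

For the converse, we refine a quantizer until each of its cells has at most two points.

**Definition 3.1** A *folding* is a Borel map $\iota:\mathbb R\to\mathbb R$ which preserves the standard normal law and satisfies $\iota\circ\iota=\mathrm{id}$ almost everywhere. Its losses are those of the map $q_\iota(y)=\min\{y,\iota(y)\}$.

Given $q_\iota(Y_0)$, the variable $Y_0$ is uniform on $\{Y_0,\iota(Y_0)\}$. Hence a folding has $\varepsilon(y)=(y-\iota(y))/2$.

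**Proposition 3.2** *Assume (A) and fix $A<\infty$. Consider a sequence of foldings which equal the identity outside $[-A,A]$ and have $0<D=E\varepsilon_0^2\to0$. With $\kappa=E\varepsilon_0^4/D^2$,*
$$K(q_\iota)\ge(1-o(1))\frac{\Lambda(D)}{\big(1+\sqrt{2\kappa\Lambda(D)}\big)^2}.$$

### 3.3 Quantile and uniform quantizers

**Proposition 3.3** *Assume (A).*

*(i) Let $q$ consist of $N$ intervals of equal probability. For large $N$, all four losses are at least $c/(N\log N)$, where $c>0$ depends only on $f$.*

*(ii) Let $q$ round to the nearest multiple of $\Delta$. As $\Delta\to0$,*
$$H(X_0\mid X_{<0})-\tfrac12\log(2\pi e\sigma^2/\Delta^2)\sim\tfrac12\int\log\Big(1+\frac{\Delta^2}{12f}\Big).$$

By (i), the population version of Bühlmann's quantile rule misses the optimal rate by a factor of order at least $N/\log N$ whenever $J<\infty$. By (ii), Magland's formula gives the correct first correction to the classical entropy formula under (A).

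## 4 Examples

*Autoregressions.* A causal AR($p$) series with coefficients $\phi_j$ has $J=\sigma^{-2}(1+\sum\phi_j^2)$. Its best QVLMC prediction error with $N$ cells is $\sigma^2+(1+o(1))d_N\sum\phi_j^2$. For $p=1$,
$$\inf_qK(q)\sim d_N\,\frac{\phi_1^2}{1-\phi_1^2}\sim2\inf_qK_s(q),$$
so assumption (B) doubles the loss.

*Fractional differences.* Let $f(\lambda)=c_a|1-e^{i\lambda}|^{2a}$, where $a>-1/2$, $a\ne0$ and $c_a=\Gamma(1+a)^2/\Gamma(1+2a)$. Evaluating $L$ gives Table 4.1. Its last line uses $\int_0^\infty\log(1+x^{-2a})dx=\pi/\sin(\pi/2a)$.

| range | asymptotic value of $\inf_qK(q)$ | order |
|---|---|---|
| $-1/2<a<1/2$ | $\frac12d_N\{(c_ac_{-a})^{-1}-1\}$ | $N^{-2}$ |
| $a=1/2$ | $(2\sqrt3/\pi)N^{-2}\log N$ | $N^{-2}\log N$ |
| $a>1/2$ | $(d_N/c_a)^{1/(2a)}/\{2\sin(\pi/2a)\}$ | $N^{-1/a}$ |

Table 4.1: Optimal losses for fractionally differenced white noise.

Long memory ($a<0$) does not slow the rate. Differenced white noise ($a=1$) is 1-dependent, yet its optimal loss is asymptotically about $1.17/N$.

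## 5 Conclusions

For series satisfying (A), the best dynamic partition with $N$ cells behaves to first order like white observation noise of variance $d_N$. Disconnected cells and nonlinear use of the labels bring no first order gain. Nearly optimal cells can be chosen without knowing the dynamics.

These are statements about approximation error. The lower bounds hold for every context tree, while attaining them may require very large trees. We have not treated estimation error or non-Gaussian series.

## Appendix

**Preliminaries.** Since $L(d)/d\uparrow J>\sigma^{-2}>1$, we have as $d\to0$
$$d=O(L(d)),\qquad L(d)\asymp\Lambda(d)\asymp\Lambda_s(d)\to0,\qquad \Lambda(d)-\Lambda_s(d)=\tfrac12(\sigma^{-2}-1)d+O(d^2).\tag{A.1}$$
Both $\Lambda$ and $\Lambda_s$ vanish at 0, increase near 0 and are concave. For $\Lambda$, concavity follows from $\int(f+d)^{-2}\ge(1+d)^{-2}$.

The function $\nu(d)=dL'(d)=\int d/(f+d)$ is increasing. Hence
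$$\nu(d)\le L(d),\qquad \nu(d)\log(1/d)\le2L(\sqrt d)\to0.\tag{A.2}$$
We also use $H_m'=\sqrt m\,H_{m-1}$ and Cramér's inequality $|H_m(y)|\le2e^{y^2/4}$.

Let $z=e^{i\lambda}$. Let $\psi,\psi_d$ be the outer functions, positive at the origin, with $|\psi|^2=f$ and $|\psi_d|^2=f+d$. They have real coefficients, $\psi(0)=\sigma$ and $\psi_d(0)^2=\sigma^2e^{L(d)}$. Filters with a bounded transfer function are summed in the Cesàro sense. They converge in $L^2$ for every input having a spectral density.

**Proof of Proposition 2.1.** By Gibbs' inequality, $-E\log p_Q(Y_0\mid Y_{<0})$ is at least $h(Y_0\mid X_0)+H(X_0\mid X_{<0})$ for a QVLMC, and at least $h(Y_0\mid X_{<0})$ for a QSVLMC. Full trees of order $p\to\infty$, equipped with the true conditional laws, approach these values. Since $h(Y_0\mid X_0)=h(Y_0)-H(X_0)$, this gives (2.1).

The maximum entropy property of the normal law gives $2K_s\le\log(1+R_s)$. The conditional means of the QVLMC's just described converge in $L^2$ to
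$$E[\bar Y_0\mid X_{<0}]=E[Y_0\mid X_{<0}]-E[\varepsilon_0\mid X_{<0}].$$
Pythagoras' theorem and Jensen's inequality now give (2.2).

Next, $K-K_s=I(Y_0;X_{<0}\mid X_0)\le I(Y_0;Y_{<0}\mid X_0)$. The past has a sufficient statistic for $Y_0$ of the form $(\sigma^{-2}-1)^{1/2}Y_0+\xi$, with $\xi$ standard normal and independent of $Y_0$. So the last information is at most $\frac12E\log\{1+(\sigma^{-2}-1)\operatorname{Var}(Y_0\mid X_0)\}$, which proves (2.3).

For a random vector $V$, let $C(V)$ be the Kullback–Leibler divergence of its law from the product of its marginals. For every $i$,
$$C(V)=C((V_j)_{j\ne i})+I(V_i;(V_j)_{j\ne i}).$$
Replacing $Y_i$ by $X_i$ successively for $i=1,\dots,n$ therefore gives
$$C(Y_1^n)-C(X_1^n)=\sum_{i=1}^nI(Y_i;X_1^{i-1},Y_{i+1}^n\mid X_i).$$
The left side also equals $\sum_i\{I(Y_i;Y_1^{i-1})-I(X_i;X_1^{i-1})\}$, and all terms are finite. Divide by $n$. Stationarity and the continuity of information along increasing $\sigma$-fields yield (2.4). □

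**A decomposition of filtered errors.** Time reversal leaves the law of the series unchanged. With $\omega=(1-\sigma^2)^{1/2}\in(0,1)$ we can therefore write
$$Y_j=\omega\tilde Y_j+\sigma Z_j,\qquad \omega\tilde Y_j=E[Y_j\mid Y_{>j}].$$
The backward innovations $Z_j$ form an orthonormal basis of the Gaussian space of the series. The standard normal series $(\tilde Y_j)$ has spectral density $\tilde f=\omega^{-2}|\psi-\sigma|^2$. By Mehler's formula,
$$a_j:=E[\varepsilon_j\mid Y_{>j}]=\sum_{m\ge1}\omega^m\alpha_mH_m(\tilde Y_j).$$
For real $b_j$ such that $B=\sum_{j<0}b_jz^j$ is bounded, write
$$\sum_{j<0}b_j\varepsilon_j=M+U,\qquad M=\sum_{j<0}b_j(\varepsilon_j-a_j),\qquad U=\sum_{j<0}b_ja_j.\tag{A.3}$$
The terms of $M$ are reverse martingale differences. They are centered and orthogonal, also conditionally on $Y_0$.

**Lemma A.1** *Suppose that (3.1) holds along a sequence, that $\|B\|_\infty=O(1)$ and that $\|B\|_2\to0$. Then, for fixed $A$,*
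$$\|U\|_2=o(D),\qquad E[\varepsilon_0U]=o(D^2),\qquad \operatorname*{ess\,sup}_{|y|\le A}E[U^2\mid Y_0=y]=o(D^2).$$

*Proof.* We have $U=\sum_m\omega^m\alpha_mW_m$, where $W_m=\sum_jb_jH_m(\tilde Y_j)$ lies in the $m$-th Wiener chaos. Moreover $\|W_m\|_2^2=\int|B|^2\tilde f^{*m}$, where $\tilde f^{*m}$ is the $m$-fold convolution and has integral 1. These norms are uniformly bounded and tend to 0 for each $m$. Since $|E\varepsilon_0U|\le\sum_m\omega^m\alpha_m^2\|W_m\|_2$, dominated convergence gives the first two claims.

For the third, write $W_m=\sum_{i\le m}H_i(Y_0)W_{m,i}$. Here the $W_{m,i}$ are independent of $Y_0$ and lie in chaoses of distinct orders $m-i$. For $|y|\le A$,
$$E[W_m^2\mid Y_0=y]=\sum_iH_i(y)^2\|W_{m,i}\|_2^2\le4e^{A^2/2}\|W_m\|_2^2 .$$
Apply the conditional Minkowski inequality and dominated convergence. □

**Proof of Proposition 3.1.** Write $L=L(D)$ and $\nu=\nu(D)$. We first show that
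$$E\big(E[\varepsilon_0\mid Y_{<0}]^2\big)=\sum_m\omega^{2m}\alpha_m^2=o(D).\tag{A.4}$$
Since $E[\varepsilon_0\mid X_0]=0$,
$$\alpha_m=E[\varepsilon_0\{H_m(Y_0)-H_m(\bar Y_0)\}].\tag{A.5}$$
Now $\bar Y_0\to Y_0$ in $L^2$ with all moments bounded, so $\alpha_m=o(\sqrt D)$ for each $m$. As $\sum\alpha_m^2=D$, (A.4) follows. Formula (A.5) also gives $\alpha_1=D$.

Take $B=1-\psi_D(0)/\overline{\psi_D}$, the linear prediction filter for the spectral density $f+D$. It satisfies $(f+D)|1-B|^2=\sigma^2e^L$ and $\int(f+D)(1-B)\bar B=0$. For $G=Y_0-\sum_{j<0}b_jY_j$ these identities give
$$EG^2+D\|B\|_2^2=\sigma^2e^L-D,\qquad E\Big[G\sum_{j<0}b_jY_j\Big]=D\|B\|_2^2\le\sigma^2e^L\nu=O(L).$$
The predictor $\sum_{j<0}b_j\bar Y_j$ has error $G+M+U$, with $M,U$ as in (A.3). Since $E[Y_s\varepsilon_t]=\alpha_1E[Y_sY_t]$,
$$E[G(M+U)]=D^2\|B\|_2^2=o(L).$$
Also $EM^2\le D\|B\|_2^2$.

We claim that $EU^2=o(L)$. Under (3.1), Lemma A.1 applies to $\sqrt D\,B$ and gives $EU^2=o(D)$. If $f$ is bounded, so is $\tilde f$, and (A.4) gives
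$$EU^2\le\|\tilde f\|_\infty\|B\|_2^2\sum_m\omega^{2m}\alpha_m^2=o(L).$$
The mean squared error is therefore at most $\sigma^2e^L-D+o(L)$. This is an excess error of at most $2\Lambda_s(D)+o(L)$. The remaining assertions follow from (2.2), (2.3), (A.1) and (A.4). □

**Proof of Proposition 3.2.** Constants may depend on $f$ and $A$, and $L,\nu,\Lambda$ are evaluated at $D$. For every continuously differentiable $g$,
$$|E[\varepsilon_0g(Y_0)]|=\tfrac12\big|E[\varepsilon_0\{g(Y_0)-g(\iota(Y_0))\}]\big|\le D\max_{[-A,A]}|g'|.\tag{A.6}$$
In particular (3.1) holds.

*Step 1. Reduce to two moments.* Let $\mathcal H=\sigma(X_{\le0},Y_{>0})$. Given $X_0$, the sign of $\varepsilon_0$ is fair unless $\varepsilon_0=0$. By (2.4) and Pinsker's inequality,
$$2K(q_\iota)\ge E\big(E[\operatorname{sgn}\varepsilon_0\mid\mathcal H]^2\big).$$
Since $|\varepsilon_0|$ is $\mathcal H$-measurable, the Cauchy–Schwarz inequality gives
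$$(E[\varepsilon_0S])^2\le2K(q_\iota)\,E[\varepsilon_0^2S^2]\qquad\text{for all }S\in L^2(\mathcal H).\tag{A.7}$$

*Step 2. Construct $S$.* Let $u=\psi/\psi_D=\sum_{j\ge0}u_jz^j$. This is an outer function with $|u|^2=f/(f+D)\le1$, $u_0^2=e^{-L}$ and $\sum u_j^2=1-\nu$. Put
$$b_{-j}=-u_0u_j\quad(j\ge1),\qquad \beta=1-(1+D)u_0^2=1-e^{-2\Lambda}.$$
By (A.1), $\beta\sim2\Lambda$, $L=O(\beta)$ and $D=O(\beta)$.

Identify $Y_j$ with $z^j\in L^2(f)$. The function $\psi\cdot(u_0/u-1)=u_0\psi_D-\psi$ belongs to the Hardy space $H^2$ and vanishes at 0. As $\psi$ is outer, Beurling's theorem shows that $u_0/u-1$ corresponds to an element $F$ of the closed linear span of $Y_{>0}$. Define
$$G=\beta Y_0+\sum_{j<0}b_jY_j+F,\qquad S=\beta\bar Y_0+\sum_{j<0}b_j\bar Y_j+F=G-\beta\varepsilon_0-M-U,$$
with $M,U$ as in (A.3). Then $S$ is $\mathcal H$-measurable.

Since $1/u-\bar u=D\bar u/f$, the variable $G$ corresponds to $Du_0(\bar u/f-u_0)$. Hence $E[GY_0]=0$, so $G$ is independent of $Y_0$. Furthermore,
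$$EG^2=Du_0^2(\nu-Du_0^2),\qquad \sum b_j^2=u_0^2(1-\nu-u_0^2),$$
and so
$$EG^2+D\sum b_j^2=Du_0^2\beta\le D\beta.\tag{A.8}$$
Thus $\|B\|_2^2\le\beta\to0$ and $\|B\|_\infty\le2$, and Lemma A.1 applies. Carathéodory's coefficient inequality for $1-u$, which has nonnegative real part, gives $|b_j|\le2(1-u_0)\le L$.

*Step 3. Evaluate the moments.* We have $E[\varepsilon_0G]=E[\varepsilon_0M]=0$. By Lemma A.1,
$$E[\varepsilon_0S]=-\beta D+o(D^2)=-(1+o(1))\beta D.\tag{A.9}$$

The following estimates are uniform in $|y|\le A$. Let $\rho_j=E[Y_0Y_j]$. Then $|\rho_j|\le\omega<1$ for $j\ne0$, and $\rho_j\to0$ as $|j|\to\infty$. On $[-A,A]$, the density of $Y_j$ given $Y_0=y$ is at most $(1+C|\rho_j|)\varphi$. Therefore
$$E[M^2\mid Y_0=y]\le\sum b_j^2E[\varepsilon_j^2\mid Y_0=y]\le D\sum b_j^2(1+C|\rho_j|)=D\sum b_j^2+o(D\beta).$$
The last step holds because $\sum b_j^2|\rho_j|\le kL^2+\beta\sup_{|j|>k}|\rho_j|$ for every $k$.

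For the cross term, expand $G=\sum_ig_iZ_i$. For $j<0$ and $i\ne j$ we have $E[Z_i(\varepsilon_j-a_j)\mid Y_0]=0$. For $i=j$, apply (A.6) to
$$v\mapsto\frac{(v-\mu)\,\varphi((v-\mu)/\sigma)}{\sigma^2\varphi(v)},$$
whose derivative is bounded on $[-A,A]$ uniformly in $\mu$. Taking $\mu=\omega\tilde Y_j$ gives $|E[Z_j\varepsilon_j\mid Y_{>j}]|\le CD$. Hence, by (A.8),
$$|E[GM\mid Y_0=y]|\le CD\sum_{j<0}|g_jb_j|\le CD\sqrt{D\beta}\sqrt\beta=o(D\beta).$$

Together with (A.8) and Lemma A.1, these bounds show that
$$E[(G-M-U)^2\mid Y_0=y]\le(1+o(1))D\beta .$$
As $\varepsilon$ vanishes outside $[-A,A]$,
$$\|\varepsilon_0S\|_2\le(1+o(1))D\sqrt\beta+\beta D\sqrt\kappa .$$
Insert this and (A.9) into (A.7), and use $\beta\le2\Lambda\sim\beta$. □

**Proof of Theorem 3.1.**

*Step 1. Attainability.* For bounded $f$, apply Proposition 3.1 to the Lloyd–Max quantizers.

For general $f$, fix $\delta\in(0,1)$ and let $n=\lfloor\delta N\rfloor$. Take the Lloyd–Max quantizer with $N-n$ cells and add the thresholds $\cot(\pi i/n)$, $0<i<n$. The result has at most $N$ cells, and
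$$(1-o(1))d_N\le D\le(1+o(1))(1-\delta)^{-2}d_N.$$
By (A.5) and Cramér's inequality,
$$|\alpha_m|\le2\sqrt m\,E\big[\varepsilon_0^2\big(e^{Y_0^2/4}+e^{\bar Y_0^2/4}\big)\big].\tag{A.10}$$

Let $t=\cot(\pi/n)\asymp N$. A cell inside $[-t,t]$ has length at most $4\pi(1+y^2)/n$ for each of its points $y$. By Jensen's inequality within each cell, these cells contribute at most
$$Cn^{-2}E\big[(1+Y_0^2)^2e^{Y_0^2/4}\big]=O(N^{-2})$$
to the expectation in (A.10). The two exponentials are bounded in $L^{3/2}$, and $\varepsilon_0^2$ is bounded in $L^6$. By Hölder's inequality the other cells contribute $O(P[|Y_0|>t]^{1/6})=o(N^{-2})$.

So (3.1) holds. Proposition 3.1 and concavity give all upper bounds within the factor $(1-\delta)^{-2}$.

*Step 2. Fold an arbitrary quantizer.* Let $p_x=P[X_0=x]$, ignoring null cells, and let $F_x$ be the continuous distribution function of $Y_0$ given $X_0=x$. The antithetic pairing
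$$\iota(y)=F_x^{-1}(1-F_x(y)),\qquad y\in I_x,$$
is a folding which refines $q$. From now on $\varepsilon$ refers to this folding.

If $\mathcal E$ is an $\iota$-invariant set, replacing $\iota$ by the identity outside $\mathcal E$ refines it further. Intersecting $\mathcal E$ with $\{q_\iota\le t\}$ and varying $t$ shrinks both $P[Y_0\in\mathcal E]$ and $E[\varepsilon_0^2;Y_0\in\mathcal E]$ continuously to 0.

Consider $\mathcal E=\{y:|\varepsilon(y)|\le r,\ |y|\le A,\ |\iota(y)|\le A\}$. We claim that
$$E[\varepsilon_0^2;Y_0\in\mathcal E]\ge\sum_x\frac{w_x^3}{12\varphi_x^2}\ge\frac{e^{-4rA}}{12N^2}\Big(\int_{\mathcal E}\varphi(y)^{1/3}dy\Big)^3.\tag{A.11}$$
Here $w_x=P[Y_0\in\mathcal E\cap I_x]$, and $\varphi_x$ is the supremum of $\varphi$ on the convex hull of $\mathcal E\cap I_x$.

Indeed, let $s(y)=p_x|2F_x(y)-1|$ be the normal mass of $I_x$ between $y$ and $\iota(y)$. It maps the normal measure on $I_x$ to Lebesgue measure on $(0,p_x)$. The pairs in a cell are nested. So, up to null sets, $\mathcal E\cap I_x=\{y\in I_x:s(y)<w_x\}$, and its convex hull has length at most $2r$. On this set $|\varepsilon|\ge s/(2\varphi_x)$, and integration gives the first inequality. The second follows from $\sum t_x^3\ge N^{-2}(\sum t_x)^3$ with $t_x=w_x\varphi_x^{-2/3}$, since $\varphi_x\le e^{2rA}\varphi$ on $\mathcal E\cap I_x$.

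*Step 3. Small loss forces small errors.* We show that every folding satisfies
$$K_s(q_\iota)\ge E\chi(\varepsilon_0^2),\tag{A.12}$$
where $\chi$ depends only on $f$, is continuous and positive on $(0,\infty)$, and satisfies $\chi(t)\sim ct$ as $t\to0$ for some $c>0$.

For $k\ge0$ let $V_k=(Y_j:j\le k,\ j\ne0)$ and $\gamma_k=1/\operatorname{Var}(Y_0\mid V_k)-1$. The $\gamma_k$ are finite, since $Y_0^k$ is nondegenerate given $Y_{<0}$. They increase from $\sigma^{-2}-1$ to $J-1$, so $\gamma_k>\gamma_{k-1}$ for some $k\ge1$. By (2.1) and the chain rule,
$$K_s(q_\iota)\ge I(Y_k;Y_0,V_{k-1})-I(Y_k;X_0,V_{k-1})=I(Y_0;V_k\mid X_0)-I(Y_0;V_{k-1}\mid X_0).$$

Let $\mathcal I(t)$ be the information about a fair sign contained in $\pm\sqrt t+\xi$, with $\xi$ standard normal. It is continuous and strictly increasing, and $\mathcal I(t)\sim t/2$ at 0. Since $V_k$ has a sufficient statistic $\sqrt{\gamma_k}Y_0+\xi$ for $Y_0$, we get $I(Y_0;V_k\mid X_0)=E\,\mathcal I(\gamma_k\varepsilon_0^2)$. Take $\chi(t)=\mathcal I(\gamma_kt)-\mathcal I(\gamma_{k-1}t)$.

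*Step 4. A bound for deep spectral zeros.* We show that every quantizer with at most $N$ cells satisfies
$$K_s(q)\ge\frac12\int\log^+\frac{\sigma^2}{2eN^2f}\ge\tfrac12L(d_N)-C\nu(d_N).\tag{A.13}$$
We use Theorem 1.1 of Livshyts et al. (2016). For every subspace of $\mathbb R^n$ of dimension $1\le k<n$, there are $\theta_t\in[0,1]$ with sum $k$ such that the following holds. For all bounded densities $\pi_1,\dots,\pi_n$, the projection of their product onto the subspace has density at most $2^{k/2}\prod\|\pi_t\|_\infty^{\theta_t}$.

Let $\pi_t$ be the density of $Y_t$ given $X_1^t$. The law of $Y_t$ given $X_1^{t-1}$ is a mixture of normal laws with variance $\sigma^2$. Hence $\|\pi_t\|_\infty\le(2\pi\sigma^2)^{-1/2}/P(X_t\mid X_1^{t-1})$, and
$$E\log\|\pi_t\|_\infty\le\log N-\tfrac12\log(2\pi\sigma^2).$$
Let $\mathcal K_n$ be the expected divergence of the law of $Y_1^n$ given $X_1^n$ from $\prod\pi_t$. The chain rule gives
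$$\mathcal K_n=\sum_{t=1}^nh(Y_t\mid X_1^t)-h(Y_1^n\mid X_1^n)=\sum_{t=1}^nh(Y_t\mid X_1^{t-1})-h(Y_1^n),$$
so $\mathcal K_n/n\to K_s(q)$.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\operatorname{Cov}(Y_1^n)$ below $\sigma^2/(2eN^2)$. The trace is $n$, so $k<n$. Project onto the span of the corresponding eigenvectors. Projection decreases divergence and conditioning decreases entropy, so
$$\mathcal K_n\ge-\frac12\sum_{i\le k}\log(2\pi e\lambda_i)-\frac k2\log2-k\log N+\frac k2\log(2\pi\sigma^2)=\frac12\sum_{i\le k}\log\frac{\sigma^2}{2eN^2\lambda_i}.$$
The empirical law of all $n$ eigenvalues converges weakly to the law of $f$ at a uniform frequency. This is Szegő's theorem, valid for integrable $f$ by Tyrtyshnikov & Zamarashkin (1998). Lower semicontinuity gives the first inequality in (A.13). The second follows from $\log(1+x)\le\log^+(cx)+C_c\,x/(1+x)$, valid for all $x\ge0$ and fixed $c>0$.

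*Step 5. The lower bounds.* Let $q_N$ be arbitrary quantizers with at most $N$ cells. By (2.2), it suffices to prove
$$\liminf K(q_N)/\Lambda(d_N)\ge1,\qquad\liminf K_s(q_N)/\Lambda_s(d_N)\ge1.\tag{A.14}$$
We may pass to subsequences freely. As $K\ge K_s$, we may assume $K_s(q_N)\to0$. By (A.12) and $E\varepsilon_0^2\le1$, the foldings of Step 2 then satisfy $\varepsilon_0\to0$ in probability.

If $L(d_N)\log N$ is bounded away from 0, then $\nu(d_N)=o(L(d_N))$ by (A.2), and (A.13) implies (A.14). So assume $L(d_N)\log N\to0$. Choose $m_N\to\infty$ with $m_NL(d_N)\log N\to0$, and put
$$r_N^2=m_Nd_N\log N.$$
By (A.1), $r_N\to0$.

We record a consequence of Proposition 3.2, (2.3) and (A.1). Foldings as in that proposition with $\kappa\Lambda(D)\to0$ satisfy
$$K\ge(1-o(1))\Lambda(D),\qquad K_s\ge(1-o(1))\Lambda_s(D).\tag{A.15}$$

*Case 1: $P[|\varepsilon_0|>r_N]\to0$.* Fix $\theta\in(0,1)$ and take $\mathcal E$ from Step 2 with $r=r_N$. Then $\int_{\mathcal E}\varphi^{1/3}dy\to\int_{-A}^A\varphi^{1/3}dy$. For a large fixed $A$, (A.11) eventually gives $E[\varepsilon_0^2;Y_0\in\mathcal E]\ge\theta d_N$.

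Shrink $\mathcal E$ until equality holds, and restrict the folding to it. This refinement of $q_N$ has $D=\theta d_N$ and $\kappa\le r_N^2/D=m_N(\log N)/\theta$. So $\kappa\Lambda(D)\to0$ and (A.15) applies. By concavity, both lower limits in (A.14) are at least $\theta$. Let $\theta\uparrow1$.

*Case 2: $P[|\varepsilon_0|>r_N]\ge3\delta$ for a fixed $\delta>0$.* Choose $A$ with $4P[|Y_0|>A]\le\delta$, and $r_N'\to0$ with $P[|\varepsilon_0|>r_N']\le\delta/2$. For large $N$ we have $r_N\ge1/N$, so $(r_N,r_N']$ is covered by at most $2\log N$ intervals $(r,2r]$ with $r_N\le r\le r_N'$. For one of them, the invariant set
$$\{y:r<|\varepsilon(y)|\le2r,\ |y|\le A,\ |\iota(y)|\le A\}$$
has probability at least $w=\delta/\log N$.

Shrink this set to probability $w$ and restrict the folding to it. For large $N$, this refinement of $q_N$ satisfies
$$d_N\le\delta m_Nd_N\le wr^2\le D\le4wr^2=o(w),\qquad\kappa\le4/w.$$
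If $\Lambda(D)/w\to0$, then (A.15) and monotonicity give (A.14). Otherwise $\Lambda(D)/w$ is bounded away from 0 along a subsequence. Proposition 3.2 then gives $K\ge cw$ for some $c>0$, and (2.3) gives $K_s\ge cw-O(D)\ge cw/2$. Since $L(d_N)=o(w)$, (A.14) follows again. □

**Proof of Proposition 3.3.** (i) The top cell is $(t,\infty)$, with probability $1/N$ and $t^2\sim2\log N$. Given $Y_0>t$, the variable $t(Y_0-t)$ converges in law to a standard exponential. For the folding of Step 2 above, $t|\varepsilon_0|$ therefore converges in conditional law to $\frac12|\log\{\zeta/(1-\zeta)\}|$, with $\zeta$ uniform on $(0,1)$. By (A.12), $K_s(q)\ge c/(Nt^2)$. Now use (2.2) and (2.3).

(ii) Here there are countably many cells, and $K$ is defined by (2.1). The bound on $K$ in Proposition 3.1 used only $2K_s\le R_s$, (2.3) and the linear predictor, so it remains valid. We have $D(q)\sim\Delta^2/12$, and (3.1) follows from (A.10). Thus $K(q)\le(1+o(1))\Lambda(\Delta^2/12)$.

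Conversely, fold the cells contained in $[-A,A]$. The argument for the first inequality in (A.11) gives this folding
$$D\ge(1-o(1))P[|Y_0|\le A]\,\Delta^2/12,$$
and its $\kappa$ is bounded. Proposition 3.2, concavity and $A\to\infty$ yield $K(q)\sim\Lambda(\Delta^2/12)$.

On the cell containing $y$, the conditional normal law has divergence $y^2\Delta^2/24+o(\Delta^2)$ from the uniform law. This divergence is at most $C(1+y^2)\Delta^2$. By dominated convergence,
$$H(X_0)=\tfrac12\log(2\pi e/\Delta^2)+\Delta^2/24+o(\Delta^2).$$
Finally, (2.1) gives $H(X_0\mid X_{<0})=H(X_0)+\frac12\log\sigma^2+K(q)$, and the claim follows. □

## References

Bennett, W.R. (1948). Spectra of quantized signals. *Bell System Tech. J.* **27**, 446–472.

Bühlmann, P. (1999). Dynamic adaptive partitioning for nonlinear time series. *Biometrika* **86**, 555–571. Our terminology follows the 1998 research report version, Seminar für Statistik, ETH Zürich.

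Cioffi, J.M., Dudevoir, G.P., Eyuboglu, M.V. & Forney, G.D. (1995). MMSE decision-feedback equalizers and coding, I. *IEEE Trans. Commun.* **43**, 2582–2594.

Geiger, B.C. & Koch, T. (2019). On the information dimension of stochastic processes. *IEEE Trans. Inform. Theory* **65**, 6496–6518.

Graf, S. & Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Lecture Notes in Math. **1730**. Springer.

Livshyts, G., Paouris, G. & Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. *Israel J. Math.* **216**, 877–889. arXiv:1507.07949.

Magland, J. (2026). Computing the entropy rate of a quantized stationary Gaussian process. arXiv:2609.18784.

Marco, D. & Neuhoff, D.L. (2005). The validity of the additive noise model for uniform scalar quantizers. *IEEE Trans. Inform. Theory* **51**, 1739–1755.

Ordentlich, O., Tabak, G., Hanumolu, P.K., Singer, A.C. & Wornell, G.W. (2018). A modulo-based architecture for analog-to-digital conversion. *IEEE J. Sel. Topics Signal Process.* **12**, 825–840.

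Panter, P.F. & Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* **39**, 44–48.

Tyrtyshnikov, E.E. & Zamarashkin, N.L. (1998). Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships. *Linear Algebra Appl.* **270**, 15–27.

Villard, J. & Bianchi, P. (2011). High-rate vector quantization for the Neyman–Pearson detection of correlated processes. *IEEE Trans. Inform. Theory* **57**, 5387–5409. arXiv:1004.5529.
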